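# On the sharp stepsize condition for norm convergence of projective stochastic-gradient methods for systems of nonlinear ill-posed equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the stepsizes of the projective stochastic-gradient (pSGD) method may grow without loss of norm convergence. Suppose the $k$-th stepsize is truncated at a nondecreasing level $\Lambda_k\in(0,\infty]$. If $\sum_k 1/(k\sqrt{\Lambda_k})=\infty$, then under the tangential cone condition the iterates converge in norm, almost surely and in all moments. They are also stable under noise uniformly in $k$, so no stopping rule is needed.

For seven or more equations the condition is necessary. In particular, the mean square convergence theorem stated by Rabelo, Saporito, Leitão and Madureira for the untruncated method fails in general, and our result is its optimal replacement among truncated methods.

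**Keywords.** Ill-posed problems; Nonlinear systems; SGD method; Unbounded stepsizes; Norm convergence.

**AMS Classification:** 65J20, 47J06.

## 1 Introduction

### Problems under consideration

Let $X,Y$ be real Hilbert spaces and $F_i:D(F_i)\subset X\to Y$. We wish to approximate a solution of
$$F_i(x)=y_i,\qquad i=0,\dots,N-1, \tag{1}$$
from data satisfying $\|y_i^\delta-y_i\|\le\delta_i$, where $\delta=(\delta_0,\dots,\delta_{N-1})$ is known. The pSGD method [11] draws an equation at random and takes a relaxed projection onto a half space containing its solutions. For ill-posed operators the resulting stepsizes need not be bounded.

### Earlier work

- **Projective cyclic methods.** Leitão and Svaiter [8] prove weak convergence of the projective Landweber–Kaczmarz (PLWK) method. They obtain norm convergence after truncating the stepsizes at a fixed level.
- **SGD type methods with bounded stepsizes.** Mean square convergence is proved in [6]. Adaptive stepsizes, almost sure convergence and *a posteriori* stopping rules are treated in [1, 4] and, most recently, in [2, 12]. The closest result is that of Gu and Jin [2], who use a projective stepsize capped by a constant.
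- **The untruncated pSGD method.** Theorems 3.5 and 3.11 of [11] assert mean square convergence and semi-convergence with no bound on the stepsizes.

### Main results

Truncate the $k$-th stepsize at $\Lambda_k$, and consider the condition
$$\sum_{k\ge1}\frac1{k\sqrt{\Lambda_k}}=\infty. \tag{2}$$
It holds for $\Lambda_k=\log^2(k+2)$. It fails for every higher power of the logarithm, and for the choice $\Lambda_k\equiv\infty$ of [11].

- Under (2), the iterates converge in norm almost surely (Theorem 3.3). This follows from a criterion on the averages of the realized stepsizes, which also applies to the untruncated method.
- Under (2), stability is uniform in $k$. Every stopping index tending to infinity, random or not, gives a regularization method, and so does never stopping (Theorems 3.5 and 3.6).
- If (2) fails and $N\ge7$, norm convergence can fail with probability arbitrarily close to one. This happens for every tangential cone constant and every constant relaxation parameter (Theorem 4.1).

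Thus the two cited theorems of [11] need an additional hypothesis. The same threshold governs the PLWK method (Remark 4.5).

The positive results build on the Cauchy sequence argument of [3], to which we add a weighted Hardy type estimate. The counterexample moves along an orthonormal sequence by quarter turns with summable losses, using auxiliary coordinates of widely separated scales. These ideas come from the work on products of projections by Hundal [5], Paszkiewicz [10], and Kopecká and Paszkiewicz [7]. Here neither the order of the equations nor the stepsizes can be prescribed, and the construction must be quantitatively optimal.

### Outline of the manuscript

Section 2 states the assumptions and the iteration. Section 3 proves convergence for exact and noisy data. Section 4 proves the necessity of (2), using a finite dimensional lemma established in Appendix A. Section 5 contains concluding remarks.

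## 2 The method under investigation

### 2.1 Main assumptions

We keep the hypotheses of [11]. Let $B=B_\rho(x_0)$ be an open ball contained in every $D(F_i)$.

**(A1)** Each $F_i$ is continuously Fréchet differentiable on $B$, with $\|F_i'(x)\|\le C$.

**(A2)** For some $\eta\in(0,1)$, all $i$ and all $x,\bar x\in B$,
$$\|F_i(\bar x)-F_i(x)-F_i'(x)(\bar x-x)\|\le\eta\|F_i(\bar x)-F_i(x)\|.$$

**(A3)** System (1) has a solution $x^*\in B_{\rho/2}(x_0)$.

**(A4)** The relaxation parameters satisfy $\kappa:=\inf_k\theta_k(2-\theta_k)>0$.

**(A5)** $\gamma>\frac{1+\eta}{1-\eta}C$.

By (A2),
$$(1-\eta)\|F_i(\bar x)-F_i(x)\|\le\|F_i'(x)(\bar x-x)\|\le(1+\eta)\|F_i(\bar x)-F_i(x)\|. \tag{3}$$

### 2.2 The truncated pSGD iteration

Let $(\Lambda_k)_{k\ge0}$ be nondecreasing in $(0,\infty]$. Let $I_0,I_1,\dots$ be independent and uniform on $\{0,\dots,N-1\}$. Starting from $x_0^\delta=x_0$, put
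$$r_k^\delta=F_{I_k}(x_k^\delta)-y_{I_k}^\delta,\qquad g_k^\delta=F_{I_k}'(x_k^\delta)^*r_k^\delta,\qquad P_k^\delta=\|r_k^\delta\|\big((1-\eta)\|r_k^\delta\|-(1+\eta)\delta_{I_k}\big),$$
and
$$x_{k+1}^\delta=x_k^\delta-\theta_k\lambda_k^\delta g_k^\delta,\qquad 
\lambda_k^\delta=\begin{cases}\min\{\Lambda_k,\;P_k^\delta/\|g_k^\delta\|^2\},&\|g_k^\delta\|>\gamma\delta_{I_k},\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$
A step is *active* if the first case occurs. For exact data ($\delta=0$) we omit the superscript. A *path* is a realization of $(I_k)$.

**Remark 2.1 (Lower bound for the stepsizes).** In an active step, $C\|r_k^\delta\|\ge\|g_k^\delta\|>\gamma\delta_{I_k}$. Hence
$$\lambda_k^\delta\ge\lambda_{\min}:=\min\big\{\Lambda_0,\;C^{-2}\big(1-\eta-(1+\eta)C/\gamma\big)\big\}>0.$$

## 3 Convergence analysis

Assumptions (A1)–(A5) hold throughout this section. We first record the standard gain estimate, cf. [8, 11].

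**Proposition 3.1.** *On every path the iterates stay in $B$. For every $z\in B$ with $F_{I_k}(z)=y_{I_k}$,*
$$\langle g_k^\delta,x_k^\delta-z\rangle\ge P_k^\delta,\qquad 
\|x_k^\delta-z\|^2-\|x_{k+1}^\delta-z\|^2\ge\kappa\lambda_k^\delta P_k^\delta\ge\kappa\|\lambda_k^\delta g_k^\delta\|^2. \tag{5}$$

*Proof.* Suppose $x_k^\delta\in B$. By (A2), the vector $F'_{I_k}(x_k^\delta)(x_k^\delta-z)$ differs from $r_k^\delta$ by at most $\delta_{I_k}+\eta(\|r_k^\delta\|+\delta_{I_k})$. This gives the first inequality. The others follow by expanding the square, since $\lambda_k^\delta\|g_k^\delta\|^2\le P_k^\delta$ in an active step. Taking $z=x^*$ gives inductively $\|x_{k+1}^\delta-x^*\|\le\|x_0-x^*\|<\rho/2$, so $x_{k+1}^\delta\in B$. ∎

### 3.1 The exact data case

Write $\bar r_k=\max_i\|F_i(x_k)-y_i\|$.

**Corollary 3.2.** *On every path $\sum_k\lambda_k\|r_k\|^2\le\rho^2/(\kappa(1-\eta))$. Almost surely, $\sum_k\bar r_k^2<\infty$.*

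*Proof.* Summing (5) with $z=x^*$ gives the first claim. By (5), $g_k=0$ implies $r_k=0$. Thus $\lambda_k\|r_k\|^2\ge\lambda_{\min}\|r_k\|^2$ for all $k$. Since $I_k$ is independent of $x_k$, we have $\mathbb E[\bar r_k^2]\le N\,\mathbb E[\|r_k\|^2]$. Hence $\mathbb E\sum_k\bar r_k^2<\infty$. ∎

We measure the realized stepsizes by
$$\bar\lambda_n=\max\Big\{1,\ \max_{1\le k\le n}\frac1k\sum_{j<k}\lambda_j\Big\}.$$

**Theorem 3.3 (Convergence for exact data).**

*(a) For every $(\Lambda_k)$, almost surely $x_k$ converges weakly to a solution $x_\infty\in B$ of (1).*

*(b) For every $(\Lambda_k)$, the convergence is in norm on almost every path with $\sum_n 1/(n\sqrt{\bar\lambda_n})=\infty$.*

*(c) If (2) holds, then $\|x_k-x_\infty\|\to0$ almost surely, and $\mathbb E[\|x_k-x_\infty\|^q]\to0$ for every $q\in(0,\infty)$.*

*Proof.* Fix a path with $\sum\bar r_k^2<\infty$.

(a) We argue as in [8]. Every weak cluster point $z$ satisfies $\|z-x^*\|\le\|x_0-x^*\|$, so it lies in $B$. By (3), $F_i'(x^*)(x_k-x^*)\to0$ for each $i$. Hence $F_i'(x^*)(z-x^*)=0$, and (3) gives $F_i(z)=y_i$.

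If $z,z'$ are two weak cluster points, then $\|x_k-z\|$ and $\|x_k-z'\|$ converge by (5). Therefore $\langle x_k,z-z'\rangle$ converges, which forces $z=z'$. This is Opial's argument [9].

(b) Put $W_n=\sum_{j<n}\lambda_j\|r_j\|$. Summation by parts gives
$$\sum_{j<n}\frac{\lambda_j}{\sqrt{j+1}}\le\bar\lambda_n\sum_{j<n}\frac1{\sqrt{j+1}}\le2\bar\lambda_n\sqrt n.$$
By the Cauchy–Schwarz inequality, $W_n^2\le2\bar\lambda_n\sqrt n\sum_{j<n}\sqrt{j+1}\,\lambda_j\|r_j\|^2$. Since $\sum_{n>j}n^{-3/2}\le3/\sqrt{j+1}$, we obtain
$$\sum_{n\ge1}\frac{W_n^2}{n^2\bar\lambda_n}\le6\sum_j\lambda_j\|r_j\|^2<\infty.$$
Together with $\sum\bar r_n^2<\infty$, this yields $\sum_n W_n\bar r_n/(n\sqrt{\bar\lambda_n})<\infty$. The hypothesis of (b) therefore implies
$$\liminf_{n\to\infty}W_n\bar r_n=0. \tag{6}$$

Let $d=\lim_k\|x_k-x^*\|$. Two applications of (3) give $\|F'_{I_j}(x_j)(x_n-x^*)\|\le2(\bar r_n+2\|r_j\|)$. For $k<n$, using $x_k-x_n=\sum_{j=k}^{n-1}\theta_j\lambda_jg_j$, we get
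$$\begin{aligned}\|x_k-x_n\|^2&=\|x_k-x^*\|^2-\|x_n-x^*\|^2-2\langle x_k-x_n,x_n-x^*\rangle\\
&\le\Big(\|x_k-x^*\|^2-d^2+16\sum_{j\ge k}\lambda_j\|r_j\|^2\Big)+8W_n\bar r_n.\end{aligned}$$
Denote the bracket by $a_k^2$, so that $a_k\to0$. Letting $n\to\infty$ along a subsequence realizing (6), the triangle inequality gives $\|x_k-x_l\|\le a_k+a_l$. Thus $(x_k)$ is a Cauchy sequence.

(c) We have $\bar\lambda_n\le\max\{1,\Lambda_0^{-1}\}\Lambda_n$, so (b) applies to almost every path. The moments converge because the iterates are uniformly bounded. ∎

**Remark 3.4 (The untruncated method).** Let $\Lambda_k\equiv\infty$. By (b), norm convergence holds on almost every path with $\sum_{j<k}\lambda_j=O(k\log^2k)$.

This covers all paths if each $F_i'(x^*)$ has closed range, for instance if $X$ or $Y$ is finite dimensional. Indeed, let $z$ be the projection of $x_k$ onto $x^*+\ker F'_{I_k}(x^*)$. Then $z\in B$. By (3) and the closed range property, $F_{I_k}(z)=y_{I_k}$ and $\|x_k-z\|\le c\|r_k\|$. Now (5) gives $(1-\eta)\|r_k\|\le c\|g_k\|$, so the stepsizes are bounded.

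### 3.2 The noisy data case

Let $\delta^j\to0$ be noise levels with positive entries, and let $y^{\delta^j}$ be corresponding data. All iterations use the same indices $(I_k)$.

**Theorem 3.5 (Uniform stability).** *On every path, $x_k^{\delta^j}\to x_k$ for each fixed $k$. On every path along which $x_k$ converges in norm to a solution,*
$$\lim_{j\to\infty}\ \sup_{k\ge0}\|x_k^{\delta^j}-x_k\|=0.$$

*Proof.* We prove the first claim by induction. Suppose $x_k^{\delta^j}\to x_k$. If $r_k\ne0$, then $g_k\ne0$. The noisy step is then active for large $j$, and all quantities in (4) converge by (A1). If $r_k=0$, then $x_{k+1}=x_k$, and (5) with $z=x_k$ gives $\|x_{k+1}^{\delta^j}-x_{k+1}\|\le\|x_k^{\delta^j}-x_k\|$.

For the second claim, (5) with $z=x_\infty$ shows that
$$\|x_k^{\delta^j}-x_k\|\le\|x_n^{\delta^j}-x_\infty\|+\|x_n-x_\infty\|\qquad(k\ge n).$$
Hence $\limsup_j\sup_k\|x_k^{\delta^j}-x_k\|\le2\|x_n-x_\infty\|$ for every $n$. ∎

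**Theorem 3.6 (Regularization with arbitrary stopping).** *On every path, $(x_k^{\delta^j})_k$ is eventually constant; call its final value $x_\infty^{\delta^j}$. Assume (2), and let $k_j\in\mathbb N\cup\{\infty\}$ be random variables with $k_j\to\infty$ almost surely. Then $\|x_{k_j}^{\delta^j}-x_\infty\|\to0$ almost surely and in all moments.*

*Proof.* By (5) and Remark 2.1, each active step lowers $\|x_k^\delta-x^*\|^2$ by at least $\kappa(\lambda_{\min}\gamma\min_i\delta_i)^2$. So only finitely many steps are active. Moreover,
$$\|x_{k_j}^{\delta^j}-x_\infty\|\le\sup_k\|x_k^{\delta^j}-x_k\|+\|x_{k_j}-x_\infty\|.$$
Apply Theorems 3.3 and 3.5, and then bounded convergence. ∎

## 4 Sharpness of the stepsize condition

**Theorem 4.1 (Failure of norm convergence).** *Suppose (2) fails. Let $N\ge7$, $\eta\in(0,1)$, $\theta\in(0,2)$ and $\varepsilon>0$. There are separable Hilbert spaces $X,Y$, operators $F_i$ satisfying (A1) and (A2) on all of $X$, a point $x_0$, and $\Gamma>0$ with the following properties.*

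*The system $F_i(x)=0$ has the unique solution $0$. With probability at least $1-\varepsilon$, the exact data iteration with $\theta_k\equiv\theta$ coincides with the untruncated iteration and satisfies $\|x_k\|\ge\Gamma$ for all $k$.*

Here (A3) holds for any $\rho>2\|x_0\|$. We first construct linear operators and a nonconvergent family of points that follows the pSGD rule up to a vanishing relative error. A small nonlinear perturbation then removes the error.

### 4.1 A quarter turn

The following lemma is proved in Appendix A.

**Lemma 4.2.** *There is an absolute constant $c$ such that, for every integer $R\ge2$ and $K=R^2$, one can find:*

- *a finite dimensional Hilbert space $E=\operatorname{span}\{e,f\}\oplus Z$, with $e,f$ orthonormal;*
- *linear maps $S_0,\dots,S_5$ from $E$ into finite dimensional Hilbert spaces, and piecewise constant functions $J_0,\dots,J_5$ from $[0,1]$ into those spaces;*
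- *Lipschitz functions $\mu_1,\dots,\mu_5:[0,1]\to[1,K^2]$, equal to $1$ at both endpoints;*

*for which the solution of $\dot u=-\sum_iS_i^*J_i$, $u(0)=e$, has these properties:*

*(i) $u(1)=\cos^K(\pi/2K)\,f$, and the component of $u(t)$ in $\operatorname{span}\{e,f\}$ has norm at most $1$.*

*(ii) $\|S_iu(t)\|\le c$ for all $i,t$. Also $\|S_1e\|,\|S_1f\|\le c$, and $S_ie=S_if=0$ for $i\ne1$.*

*(iii) $\|J_0(t)\|\le c/K$. For $i\ge1$, $\|J_i(t)\|\le c\mu_i(t)/K^2$, and $\|S_iu(t)\|\le c/K$ whenever $\mu_i(t)>1$.*

*(iv) The norms of the $S_i$ and the Lipschitz constants of the $\mu_i$ are at most $K^{cR}$.*

### 4.2 An approximate trajectory

Let $\mathbf p=(p_0,\dots,p_6)$ be a vector of positive integers. Its entries will count the uses of the first seven equations. Call $\mathbf p$ *balanced* if $|p_i-p_j|\le p_i^{2/3}$ for all $i,j$.

**Proposition 4.3.** *Suppose (2) fails, and let $\vartheta\in(0,2)$. There are separable Hilbert spaces $X,Y$, bounded linear maps $A_0,\dots,A_6:X\to Y$ with trivial common kernel, points $x[\mathbf p]\in X$, vectors $\omega_{i,p}\in Y$, and real numbers $1\le\mu_i(p)\le\max\{16,\Lambda_p\}$ such that:*

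*(a) Raising $p_i$ by one changes $x[\mathbf p]$ by $-A_i^*\omega_{i,p_i}$.*

*(b) The vector $z=A_ix[\mathbf p]$ is nonzero and determines $p_i$.*

*(c) As $p=p_i\to\infty$, uniformly over balanced $\mathbf p$, we have $\|z\|\to0$ and*
$$\|\omega_{i,p}-\mu_i(p)z\|=o(\mu_i(p)\|z\|),\qquad\|A_i^*\omega_{i,p}\|^2=(\vartheta+o(1))\,\mu_i(p)\|z\|^2.$$

*(d) For some $\Gamma>0$, $\|x[\mathbf p]\|\ge\Gamma-o(1)$ for balanced $\mathbf p$ with $p_0=2^m\to\infty$.*

*Proof.* **Step 1: Scales.** For $m\ge0$ let
$$R_m=\max\big\{2,\big\lfloor\min\{\Lambda_{2^m}^{1/4},m^{3/4}\}\big\rfloor\big\},\qquad K_m=R_m^2.$$
Then $K_m$ is nondecreasing, $K_m^2\le\max\{16,\Lambda_{2^m}\}$, and $K_m^{cR_m}=2^{o(m)}$. Since (2) fails, Cauchy condensation gives $\sum1/K_m<\infty$. As $\cos^K(\pi/2K)\ge1-\pi^2/(8K)$, the products
$$\Gamma_m=\prod_{j<m}\cos^{K_j}(\pi/2K_j)$$
decrease to some $\Gamma>0$.

Because $\sum1/K_m$ converges, we can choose a positive summable sequence $(\ell_m)$ with $\ell_mK_{m-1}\to\infty$. Set
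$$\sigma_m=(2^mK_m)^{-1/2},\qquad\tau_m=(2^{-m}\ell_m)^{1/2}.$$
The sequence $\sigma_m$ decreases, $\sigma_{m-1}=o(\tau_m)$, and both $\sigma_m$ and $\tau_m$ equal $2^{-m/2+o(m)}$.

**Step 2: Joining the quarter turns.** Apply Lemma 4.2 with $R=R_m$, marking the resulting objects by $m$. Add $S_6^m=0$, $J_6^m=0$ and $\mu_6^m=\mu_0^m=1$. For odd $m$, interchange the labels $1$ and $6$.

Let $U$ be the orthogonal sum of all the $Z_m$ and a space with orthonormal basis $e_0,e_1,\dots$. Identify $E_m$ with $\operatorname{span}\{e_m,e_{m+1}\}\oplus Z_m$, and let $\Pi_m$ be the orthogonal projection onto it. Define maps into Hilbert direct sums by
$$T_iu=(\sigma_mS_i^m\Pi_mu)_{m\ge0}.$$
The $m$-th entry has operator norm at most $2^{-m/2+o(m)}$, so $T_i$ is bounded.

For $t\in[2^m,2^{m+1})$ and $t'=2^{-m}t-1$, put $u(t)=\Gamma_mu^m(t')$ and $\mu_i(t)=\mu_i^m(t')$. Let $J_i(t)$ have the entry $\Gamma_mK_m\sigma_mJ_i^m(t')$ in position $m$ and zero elsewhere. Then $u$ and the $\mu_i$ are continuous on $[1,\infty)$, and
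$$\dot u=-\sum_{i=0}^6T_i^*J_i,\qquad u(2^m)=\Gamma_me_m.$$

For such $t$, the vector $T_iu(t)$ is supported in positions $m-1,m,m+1$. If $\mu_i(t)>1$, it is supported in position $m$ alone. This follows from (ii) when $2\le i\le5$, and from the interchange of labels when $i\in\{1,6\}$. Hence (i)–(iii) give
$$\|T_iu(t)\|+\|J_0(t)\|=o(\tau_m)\qquad(0\le i\le6), \tag{7}$$
$$\|J_i(t)\|+(\mu_i(t)-1)\|T_iu(t)\|=o\big(\mu_i(t)\tau_m/K_m\big)\qquad(1\le i\le6). \tag{8}$$

From now on $p$ is an integer in $[2^m,2^{m+1})$. We have $\mu_i(p)\le K_m^2=p^{o(1)}$, and (iv) gives
$$|\mu_i(t)-\mu_i(p)|\le p^{-1+o(1)}\qquad(p\le t\le p+1). \tag{9}$$

**Step 3: Discretization.** Put $\hat T_0=(T_0,T_1,\dots,T_6)$, and $\hat T_i=T_i$ for $i\ge1$. Define
$$\zeta_{0,p}=\Big(\int_p^{p+1}J_0,\,-T_1u(p),\dots,-T_6u(p)\Big),\qquad\zeta_{i,p}=T_iu(p)+\int_p^{p+1}J_i\quad(i\ge1).$$
The terms $T_iu(p)$ cancel in the sum, so $\sum_i\hat T_i^*\zeta_{i,p}=u(p)-u(p+1)$. Thus
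$$u[\mathbf p]:=u(1)-\sum_{j=0}^6\ \sum_{1\le q<p_j}\hat T_j^*\zeta_{j,q}$$
satisfies $u[(p,\dots,p)]=u(p)$.

Let $p$ be large and $|q-p|\le p^{2/3}$. By (7) and (8), $\|\zeta_{j,q}\|\le p^{-1/2+o(1)}$. This vector is supported in positions $m-2,\dots,m+2$, and $\hat T_i\hat T_j^*\zeta_{j,q}$ is supported in positions $m-3,\dots,m+3$. The bound on the entries of the $T_i$ gives
$$\|\hat T_j^*\zeta_{j,q}\|\le p^{-1+o(1)},\qquad\|\hat T_i\hat T_j^*\zeta_{j,q}\|\le p^{-3/2+o(1)}. \tag{10}$$
Summing at most $7p^{2/3}$ such terms, we find for balanced $\mathbf p$ with $p_i=p$ that
$$\|u[\mathbf p]-u(p)\|\le p^{-1/3+o(1)},\qquad\|\hat T_i(u[\mathbf p]-u(p))\|\le p^{-5/6+o(1)}. \tag{11}$$

**Step 4: Two further variables for each equation.** The first keeps the residual large compared with the errors above. On $\ell^2$ let
$$D_0=\operatorname{diag}(2^{-m/2}),\qquad D_i=\operatorname{diag}(2^{-m/2}/K_m)\quad(i\ge1),$$
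and put
$$w_{i,p}=\exp(-t_{i,p}D_i^2)\,(\sqrt{\ell_n})_{n\ge0},\qquad t_{i,p}=\sum_{1\le q<p}\mu_i(q).$$
We have $t_{0,p}=p-1\le t_{i,p}\le2^{m+1}K_m^2$. Looking at the $m$-th entry gives the first two estimates below. The third follows from $\sup_{s\ge0}s^je^{-ts^2}=O(t^{-j/2})$:
$$\|D_0w_{0,p}\|\ge e^{-2}\tau_m,\qquad\|D_iw_{i,p}\|\ge e^{-2}\frac{\tau_m}{K_m},\qquad\|D_i^jw_{i,p}\|=O(p^{-j/2})\quad(j=1,2,3). \tag{12}$$
Consequently
$$b_{i,p}:=\big(\|\hat T_iu(p)\|^2+\|D_iw_{i,p}\|^2\big)^{1/2}=p^{-1/2+o(1)}.$$

The second variable changes sign at every step and sets the stepsize. On $L^2(1,\infty)$ let $(M\varphi)(t)=\sqrt{2/t}\,\varphi(t)$. Let $\varphi_{i,p}$ be the indicator function of $[\mu_i(p),\mu_i(p)+p^{-1/2}]$, normalized in $L^2$. Put
$$s_{i,p}=(-1)^p\Big(\frac{\vartheta\,\mu_i(p)}{2(2-\vartheta)}\Big)^{1/2}b_{i,p}\,\varphi_{i,p}.$$

Now let $X=U\oplus\bigoplus_{j=0}^6\big(\ell^2\oplus L^2(1,\infty)\big)$ and define
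$$A_i\big(u,(w_j,s_j)_j\big)=(\hat T_iu,\,D_iw_i,\,Ms_i),\qquad x[\mathbf p]=\big(u[\mathbf p],(w_{j,p_j},s_{j,p_j})_j\big),$$
$$\omega_{i,p}=\big(\zeta_{i,p},\ D_i^{-1}(w_{i,p}-w_{i,p+1}),\ M^{-1}(s_{i,p}-s_{i,p+1})\big).$$
The last two entries are well defined, because $1-e^{-s}\le s$ and the $s_{i,p}$ have bounded support. The target spaces of the $A_i$ are separable and infinite dimensional, so we identify them with one space $Y$.

The maps $D_i$ and $M$ are injective. The maps $S_0,S_1$ constructed in Appendix A have trivial common kernel. Hence so do the $A_i$.

**Step 5: Verification.** Property (a) holds by definition. Property (b) holds because the first entry of $D_iw_{i,p}$ is positive and strictly decreasing in $p$. Property (d) follows from (11) and $u(2^m)=\Gamma_me_m$.

For (c), fix $i$ and write $\mu=\mu_i(p)$, $b=b_{i,p}$, $D=D_i$, $w_p=w_{i,p}$ and $s_p=s_{i,p}$. We show that each component of $\omega_{i,p}-\mu z$ is $o(\mu b)$.

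*First component.* By (11) we may replace $u[\mathbf p]$ with $u(p)$. For $i\ge1$, what remains is $\int_p^{p+1}J_i-(\mu-1)T_iu(p)$. This is $o(\mu b)$ by (8), (9) and (12). For $i=0$ we have $\mu=1$, and both $\zeta_{0,p}$ and $\hat T_0u(p)$ are $o(b)$ by (7) and (12).

*Second component.* Since $|1-e^{-s}-s|\le s^2$ for $s\ge0$,
$$\|D^{-1}(w_p-w_{p+1})-\mu Dw_p\|\le\mu^2\|D^3w_p\|\le p^{-3/2+o(1)}.$$
In the same way, $\|w_p-w_{p+1}\|\le p^{-1+o(1)}$ and $\|D(w_p-w_{p+1})\|\le p^{-3/2+o(1)}$.

*Third component.* The last estimate and (10) give $b_{i,p+1}/b\to1$. By (9), the intervals defining $\varphi_{i,p}$ and $\varphi_{i,p+1}$ have endpoints differing by $o(p^{-1/2})$. Hence $s_{p+1}=-s_p+o(\|s_p\|)$. Both functions are supported where $t=(1+o(1))\mu$. Therefore $M^{-1}(s_p-s_{p+1})$ and $\mu Ms_p$ both equal $\sqrt{2\mu}\,s_p+o(\mu b)$.

Finally,
$$\|z\|^2=(1+o(1))\Big(b^2+\frac2\mu\|s_p\|^2\Big)=(1+o(1))\frac{2b^2}{2-\vartheta}.$$
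The first two components of $\omega_{i,p}$ contribute at most $p^{-2+o(1)}$ to $\|A_i^*\omega_{i,p}\|^2$. Thus
$$\|A_i^*\omega_{i,p}\|^2=(4+o(1))\|s_p\|^2=(1+o(1))\frac{2\vartheta\mu b^2}{2-\vartheta}.$$
This proves (c). ∎

### 4.3 The nonlinear system

*Proof (of Theorem 4.1).* Apply Proposition 4.3 with $\vartheta=\theta(1-\eta)$. Let $p_*\ge8$ be a large integer.

**Step 1: The operators.** For $i\le6$, let $\mathcal N_i$ be the set of vectors $A_ix[\mathbf p]$ with $\mathbf p$ balanced and $\min_jp_j\ge p_*$. Each $z\in\mathcal N_i$ determines $p=p_i$, so we may define
$$\nu_z=\frac{\|A_i^*\omega_{i,p}\|^2}{\vartheta\|z\|^2},\qquad\xi_z=\frac{\omega_{i,p}/\nu_z-z}{\|z\|^2}.$$
By (c), $\nu_z/\mu_i(p)\to1$ and $\|z\|\,\|\xi_z\|\to0$ as $p\to\infty$. We take $p_*$ so large that $0<\nu_z\le2\mu_i(p)$.

Each value of $p$ contributes finitely many points to $\mathcal N_i$. These points are nonzero and tend to $0$ as $p\to\infty$. Hence
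$$\varrho_z=\tfrac13\operatorname{dist}\big(z,(\mathcal N_i\cup\{0\})\setminus\{z\}\big)$$
is positive. The balls $B_{\varrho_z}(z)$ are disjoint and do not contain $0$. Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and set
$$\Phi_i(y)=y+\sum_{z\in\mathcal N_i}\chi\big(\|y-z\|^2/\varrho_z^2\big)\,\langle\xi_z,y-z\rangle\,z.$$

The term indexed by $z$ and its derivative are bounded by a constant times $\|z\|\,\|\xi_z\|$. The supports are disjoint, so the series and its termwise derivative converge uniformly. Thus $\Phi_i$ is continuously Fréchet differentiable, and $\|\Phi_i'(y)-I\|\le\eta/3$ for all $y$ once $p_*$ is large. Moreover,
$$\Phi_i(0)=0,\qquad\Phi_i(z)=z,\qquad\Phi_i'(z)^*z=\omega_{i,p}/\nu_z\qquad(z\in\mathcal N_i). \tag{13}$$

For all $y,\bar y\in Y$ we have $\|\Phi_i(\bar y)-\Phi_i(y)\|\ge\frac23\|\bar y-y\|$, and therefore
$$\|\Phi_i(\bar y)-\Phi_i(y)-\Phi_i'(y)(\bar y-y)\|\le\tfrac{2\eta}3\|\bar y-y\|\le\eta\|\Phi_i(\bar y)-\Phi_i(y)\|.$$
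Define $F_i=\alpha\,\Phi_i\circ A_i$ for $i\le6$, with $\alpha>0$ chosen in Step 3, and $F_i=0$ for $i\ge7$. Then (A1) and (A2) hold on $X$, and $0$ is the only common zero. Take $x_0=x[(p_*,\dots,p_*)]$.

**Step 2: The event.** Let $n_i(k)=\#\{j<k:I_j=i\}$ and $p_i(k)=p_*+n_i(k)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $n_i(k)\to\infty$ and $|n_i(k)-n_j(k)|\le n_i(k)^{2/3}$ for all $i,j$ and all large $k$.

On any such path, all the vectors $\mathbf p(k)$ are balanced once $p_*$ is large enough. We may therefore fix $p_*$ so that the event
$$\mathcal G=\{\text{every }\mathbf p(k)\text{ is balanced, and }p_0(k)\to\infty\}$$
has probability at least $1-\varepsilon$.

**Step 3: The iteration on $\mathcal G$.** We claim that $x_k=x[\mathbf p(k)]$ for all $k$. Suppose this holds for $k$. If $I_k\ge7$, neither side changes. Otherwise let $i=I_k$, $p=p_i(k)$ and $z=A_ix_k$. By (13), $r_k=\alpha z$ and $g_k=\alpha^2A_i^*\omega_{i,p}/\nu_z$. The untruncated stepsize is therefore
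$$\frac{(1-\eta)\|r_k\|^2}{\|g_k\|^2}=\frac{\nu_z}{\alpha^2\theta}. \tag{14}$$

Since $p\ge8$ and $\mathbf p(k)$ is balanced, $7p/2\le\sum_{j\le6}p_j(k)\le7p_*+k$. Hence $p\le\max\{k,3p_*\}$. The bound on $\mu_i(p)$ now gives $\nu_z\le c'\Lambda_k$, with $c'$ independent of $k$, of the path and of $\alpha$.

Choose $\alpha$ with $\alpha^2\theta\ge c'$. Then the truncation does not alter (14), and $x_{k+1}=x_k-A_i^*\omega_{i,p}$. By (a), the claim follows.

On $\mathcal G$, the counter $p_0(k)$ passes through every large power of $2$. Property (d) gives $\limsup_k\|x_k\|\ge\Gamma$. Since $\|x_k\|$ is nonincreasing by (5), we conclude that $\|x_k\|\ge\Gamma$ for all $k$. ∎

**Corollary 4.4 (Characterization).** *Fix $N\ge7$ and $\eta\in(0,1)$. Each of the following statements, required for all problems and parameters satisfying (A1)–(A5), is equivalent to (2):*

*(a) The exact data iterates converge in mean square.*

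*(b) The exact data iterates converge in norm almost surely.*

*(c) For every a priori rule with $k^*(\delta)\to\infty$ as $\delta\to0$, the stopped iterates converge in mean square to a solution.*

*Proof.* Sufficiency is contained in Theorems 3.3 and 3.6. If (2) fails, take the system of Theorem 4.1 with $\varepsilon=1/2$. By Theorem 3.3(a), a limit in (a) or (b) would have to be $0$. This contradicts $\|x_k\|\ge\Gamma$ on $\mathcal G$.

For (c), note that $x_j$ depends on finitely many indices. By the first claim of Theorem 3.5, we can choose $\delta^j$, with norms strictly decreasing to $0$, such that $\|x_j^{\delta^j}-x_j\|\le1/j$ on every path. A rule with $k^*(\delta^j)=j$ then violates (c). ∎

For $\Lambda_k\equiv\infty$, this contradicts [11, Theorems 3.5 and 3.11]. The gap in the proof of Theorem 3.5 there lies in the use of its inequality (14). The term to be estimated multiplies the residual at $x_n$ by the stepsize of an earlier step $j$. That inequality only controls the product with the stepsize of step $n$.

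**Remark 4.5 (Cyclic and reshuffled orders).** Suppose each successive block of $N$ indices is a permutation, as in the PLWK method and its randomized version [8]. Every index then occurs in any $2N$ consecutive steps, so
$$\bar r_n\le\sum_{j=n}^{n+2N-1}\big(\|r_j\|+C\|x_{j+1}-x_j\|\big).$$
By (5) and Remark 2.1 this is square summable, and the proof of Theorem 3.3 applies. All count vectors are balanced, so the counterexample applies too. For $N\ge7$, condition (2) therefore also characterizes norm convergence of these methods with exact data. In particular, the truncation in [8, Appendix] cannot be dropped.

## 5 Conclusions

Under the tangential cone condition, pSGD always converges weakly for exact data. Norm convergence and regularization hold with unbounded stepsizes under (2), for example with $\Lambda_k$ proportional to $\log^2(k+2)$. For $N\ge7$, no truncation violating (2) has this property.

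Sufficiency holds for every $N$. We do not decide whether (2) is necessary for $2\le N\le6$, or for linear systems. No convergence rates are claimed.

## A Appendix: Proof of Lemma 4.2

Below, $c$ denotes absolute constants.

**Step 1: The planar motion.** Let $\phi=\pi/(2K)$ and
$$h_n=\cos^n\phi\,\big(\cos(n\phi)e+\sin(n\phi)f\big),\qquad v_n=\sin(n\phi)e-\cos(n\phi)f.$$
Then $h_0=e$ and $h_K=\cos^K\phi\,f$. For $1\le n\le K$,
$$h_{n-1}-h_n=Q_nv_n,\qquad Q_n=\cos^{n-1}\phi\,\sin\phi\in\Big[\frac1{2K},\frac\pi{2K}\Big].$$
The curve $u$ consists of $K$ phases, and phase $n$ leads from $h_{n-1}$ to $h_n$.

**Step 2: The operators.** Write $l\in\{1,\dots,K\}$ as $l=1+Rl'+l''$ with $0\le l',l''<R$. Define four ranks with values in $\{1,\dots,R\}$:
$$d_1(l)=l'+1,\qquad d_2(l)=R-l',\qquad d_3(l)=l''+1,\qquad d_4(l)=R-l''.$$
Let $L=K^4$, and let $Z$ have an orthonormal basis $(z_{j,l})_{1\le j\le4,\,1\le l\le K}$. Define $\pi_j:E\to\mathbb R^K$ by
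$$(\pi_0x)_l=\langle x,v_l\rangle,\qquad(\pi_jx)_l=L^{d_j(l)/2}\langle x,z_{j,l}\rangle\quad(1\le j\le4),\qquad\pi_5=0.$$

Let $H$ be $\mathbb R^K$ with the norm $\|g\|_H^2=g_1^2+K\sum_{l<K}(g_{l+1}-g_l)^2$. Since $|g_n|\le\sqrt2\|g\|_H$, evaluation at $n$ is represented by a vector $\psi_n\in H$ with $\|\psi_n\|_H\le\sqrt2$. The coordinate vector $\mathbf 1_n$ satisfies $\|\mathbf 1_n\|_H\le2R$. Set
$$S_i=\pi_{i-1}-\pi_i:E\to H\quad(1\le i\le5),\qquad S_0=R^{-1}(\pi_1,\dots,\pi_4):E\to\mathbb R^{4K},$$
where $\mathbb R^{4K}$ carries the Euclidean norm.

These maps have norms at most $K^{cR}$. Their values at $e$ and $f$ are as stated in (ii), because sine and cosine are $1$-Lipschitz. Since $v_1,v_2$ span the plane, $\ker S_0\cap\ker S_1=\{0\}$.

We use two kinds of straight moves.

- A *push* of $q>0$ through $i\in\{1,\dots,5\}$, in phase $n$, subtracts $qS_i^*\psi_n$.
- A *reset* changes the entries $(\pi_jx)_l$, $1\le j\le4$, by amounts $\Delta_{j,l}\in[-1,1]$. It subtracts $S_0^*J$, where $J_{j,l}=-RL^{-d_j(l)}\Delta_{j,l}$.

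Call $\|J\|$ the *cost* of a reset. If every changed entry has rank at least $d$, the cost is at most $2KL^{-d}$.

**Step 3: The states in phase $n$.** Let $G=\pi_0h_n$, so that $G_l=\cos^n\phi\,\sin((l-n)\phi)$. Partition $\{1,\dots,K\}\setminus\{n\}$ into the intervals
$$\mathcal L_1=\{l'>n'\},\quad\mathcal L_2=\{l'<n'\},\quad\mathcal L_3=\{l'=n',\ l''>n''\},\quad\mathcal L_4=\{l'=n',\ l''<n''\}.$$
Then $d_j(l)\ge d_j(n)+1$ for $l\in\mathcal L_j$. Let $G^j$ equal $G$ on $\mathcal L_j$ and zero elsewhere. Since $G_n=0$, we have $G=\sum_{j=1}^4G^j$.

The increments of $G^j$ are at most $\phi$ in modulus, apart from at most two jumps. These occur within distance $R$ of $n$, so they have size at most $R\phi$. As $K(R\phi)^2=\pi^2/4$, it follows that $\|G^j\|_H\le c$.

Let $q_i$ be the amount pushed through $i$ so far in this phase. Consider states $x$ with planar component $h_{n-1}-q_1v_n$ and
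$$\pi_jx=\epsilon_jG^j+\sum_{j<j'\le4}G^{j'}+L^{d_j(n)}(q_j-q_{j+1})\mathbf 1_n,\qquad\epsilon_j\in[0,1],\quad1\le j\le4. \tag{15}$$
One reset takes $h_{n-1}$ to such a state, with all $\epsilon_j$ and $q_i$ equal to zero. Pushes preserve the form (15). Changing $\epsilon_j$ is a reset of cost at most $2KL^{-d_j(n)-1}$.

Put $\beta_j=Q_n/(RL^{d_j(n)})$. Suppose that
$$0\le q_1\le Q_n,\qquad0\le q_j-q_{j+1}\le\beta_j\quad(1\le j\le4). \tag{16}$$
Then $\pi_0x-G$ and the last term of (15) have $H$-norm at most $c/K$. With the convention that terms containing $G^0$ or $G^5$ vanish, we get
$$\big\|S_ix-\epsilon_{i-1}G^{i-1}-(1-\epsilon_i)G^i\big\|_H\le c/K\qquad(1\le i\le5). \tag{17}$$
Also $\|S_0x\|\le2$, since the entries in (15) have modulus at most $1$.

**Step 4: The order of the moves.** Define $\mathrm{Pass}(a,b,q)$ recursively. If $a=b$, push $q$ through $a$. If $a<b$, let $j$ be the first index in $\{a,\dots,b-1\}$ minimizing $d_j(n)$, and repeat the following $q/\beta_j$ times:
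$$\text{set }\epsilon_j=1;\qquad\mathrm{Pass}(a,j,\beta_j);\qquad\text{set }\epsilon_j=0;\qquad\mathrm{Pass}(j+1,b,\beta_j).$$

Run $\mathrm{Pass}(1,5,Q_n)$. Every repetition count is a positive integer, because the ranks do not decrease along the recursion. By induction, $\mathrm{Pass}(a,b,q)$ adds $q$ to each of $q_a,\dots,q_b$.

Each $j\in\{1,\dots,4\}$ splits exactly one pair $(a,b)$ of the recursion, and $q_j,q_{j+1}$ change only inside calls for that pair. This has three consequences:

- Condition (16) holds at all times.
- Pushes through $j$ occur with $\epsilon_j=1$, and pushes through $j+1$ occur with $\epsilon_j=0$. By (17), $\|S_ix\|\le c/K$ throughout every push through $i$.
- The parameter $\epsilon_j$ is set $2Q_n/\beta_j=2RL^{d_j(n)}$ times.

At the end all $q_i$ equal $Q_n$, and one more reset leads to $h_n$. By (17), and by convexity along the first and last resets, all $\|S_ix\|$ stay bounded by $c$. The total cost of the resets in all $K$ phases is at most
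$$K\,\frac{16RK+4K}{L}\le\frac{20}K.$$
The total amount pushed is $5\sum_nQ_n\le5\pi/2$.

**Step 5: Time parametrization.** Give a nonzero reset with vector $J$ the duration $K\|J\|$. During it, put $J_0=J/(K\|J\|)$.

Give a push of $q$ through $i$ the duration $3q$. In the first third, $u$ rests and $\mu_i$ rises linearly from $1$ to $K^2$. In the middle third, $\mu_i=K^2$ and $J_i=\psi_n$. In the last third, $u$ rests and $\mu_i$ returns linearly to $1$. At all other times, $J_i=0$ and $\mu_i=1$.

The total duration is at most $15\pi/2+20$. Rescaling it to $[0,1]$ therefore multiplies the $J_i$ and the slopes of the $\mu_i$ by at most an absolute constant. Properties (i)–(iii) follow from Steps 1–4. Every push has size at least $(2KRL^R)^{-1}\ge K^{-cR}$, which gives the Lipschitz bound in (iv). ∎
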